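\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\KS}{d_{KS}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Limits of Kernel, Euclidean and Compressed Clustering of Data Sequences with Composite Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers data sequences whose distributions form clusters of diameter at most $d_L$ and separation at least $d_H$ in the Kolmogorov--Smirnov (KS) distance. The k-medoids algorithm recovers such clusters with exponentially small error whenever $d_L<d_H$. We determine how far this guarantee extends to kernel distances, Euclidean features and compressed sequences, for densities on $[0,1]$ bounded by $N$. The maximum mean discrepancy with the best kernel preserves the clusters up to the sharp threshold $d_L\sim(\pi d_H/(2\ln N))^2$. The best Euclidean feature map preserves them with a constant margin up to $d_L=\Theta(d_H^{3/2}2^{-\log^*N})$. If each sequence is compressed separately and the number of clusters is unknown, the optimal number of bits per sequence is $(\log^{(\ell)}N)^{1+o(1)}$ when $2^\ell-1<d_H/d_L\le 2^{\ell+1}-1$, where $\log^{(\ell)}$ is the $\ell$-fold logarithm. Thus the cost drops exponentially exactly at the ratios $3,7,15,\ldots$, and no finite ratio makes it bounded. In all three cases an explicit construction is matched by a converse that holds however long the sequences are.
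\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} aim of this paper is to find out how much of a data sequence must be kept in order to cluster it by its unknown continuous distribution. We use the model of Wang, Li, Bucci, Liang, Chen and Varshney \cite{Wang2019}. Its clusters are composite: two distributions in one cluster may be up to $d_L$ apart, and two in different clusters are at least $d_H$ apart. It is shown in \cite{Wang2019} that k-medoids clustering is exponentially consistent if $d_L<d_H$, both for the Kolmogorov--Smirnov (KS) distance and for the maximum mean discrepancy (MMD) \cite{Gretton2012}. That paper also argues that such distances suit the problem better than the Euclidean distance, and observes that the choice between the two depends on the distributions.

The same model has been studied for classification \cite{Li2018}, linkage algorithms \cite{Wang2020} and sequential algorithms \cite{Sreenivasan2023}, and the condition $d_L<d_H$ was relaxed for single linkage in \cite{Singh2024}. In these works the clusters are separated in the distance that the algorithm computes, and the algorithm has all the samples. The first point is harmless if $d_L=0$, since any characteristic kernel then separates the clusters. For composite clusters it is a real restriction.

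We therefore fix the clusters through the KS distance and ask for three improvements of \cite{Wang2019}. Can its MMD guarantee be made to cover these clusters by a good choice of kernel? Can each sequence be replaced by a Euclidean vector, chosen nonlinearly if necessary? Can each sequence be replaced by a few bits, as it must be when sensors report to a fusion center? Table~\ref{tab} gives the answers. To our knowledge, none of the three was known.

\begin{table}[t]
\caption{Limits for densities on $[0,1]$ bounded by $N$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
Distance used & Largest admissible $d_L$\\ \hline
KS \cite{Wang2019} & any value below $d_H$\\
MMD, best kernel & $(1+o(1))(\pi d_H/(2\ln N))^2$\\
Euclidean, constant margin & $\Theta(d_H^{3/2}\,2^{-\log^*N})$\\ \hline\hline
Ratio $d_H/d_L$ & Bits per sequence\\ \hline
$(1,3]$ & $(\log N)^{1+o(1)}$\\
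$(3,7]$ & $(\log\log N)^{1+o(1)}$\\
$(2^\ell-1,2^{\ell+1}-1]$ & $(\log^{(\ell)}N)^{1+o(1)}$\\ \hline
\end{tabular}
\end{table}

The closest earlier results come from other areas. The quantity $\pi/(2\ln N)$ is asymptotically the optimal margin of threshold functions \cite{Forster2003} and the discrepancy of the greater-than matrix \cite{Srinivasan2023}. Our kernel converse borrows the discrete Hilbert transform from that line of work; the additional task is to find, with the right constant, how large a KS ball is under a kernel. Kalton \cite{Kalton2007} proved that the infinite interlacing graphs do not embed equi-coarsely into any reflexive space. Their metric is a rescaled KS distance up to a factor of two \cite[Prop.~2.5]{Lancien2018}, so the existence of a Euclidean obstruction for $N=\infty$ is due to him. We determine its order for finite $N$, using also the Fourier argument for metric cotype of Mendel and Naor \cite{Mendel2008}. For compression, the quantile summaries used for the KS test in \cite{Lall2015} store sample values, each of which takes order $\log N$ bits here. The small-memory test of \cite{Lebeda2024} compares one stream with a known distribution.

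We note that reducing a domain of size $N$ to one of size $\log N$ through depths in a tree is a standard device for private and replicable medians \cite{Beimel2016,Bun2015,Impagliazzo2022}. We use it in both directions, and our converse combines it with the indexing argument behind round elimination \cite{Miltersen1998}. For privacy, the resulting exponential dependence on $\log^*N$ was later reduced to a nearly linear one \cite{Cohen2023}. For the KS distance it cannot be reduced, because a perturbation can be repeated on both sides of a point at no extra cost.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:kernel}, \ref{sec:euclid} and \ref{sec:bits} treat kernels, Euclidean features and compression, respectively. The full proofs are in the Appendix.

\section{System Model and Preliminaries}\label{sec:model}
\subsection{Clustering Problem}
For an integer $N$, let $\mathcal D_N$ be the set of distributions on $[0,1]$ with a density bounded by $N$. It contains all histograms with $N$ equal cells, so $N$ measures the resolution of the data. Throughout, $0<d_L<d_H\le 1/2$. Call two distributions \emph{close} if their KS distance is at most $d_L$, and \emph{far} if it is at least $d_H$.

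A \emph{configuration} is a list $p_1,\ldots,p_M\in\mathcal D_N$, partitioned into $K$ clusters, such that members of one cluster are close and members of different clusters are far. We observe independent sequences $\mathbf x_1,\ldots,\mathbf x_M$, where $\mathbf x_i$ consists of $n$ i.i.d.\ samples from $p_i$. The error probability $P_e$ is the probability that the partition is not recovered exactly. Algorithms may depend on $N$, $d_L$ and $d_H$.

For known $K$, the k-medoids algorithm of \cite{Wang2019} starts from an arbitrary center and repeatedly adds the sequence farthest from the current centers. It assigns each sequence to its nearest center. It then alternates between recomputing medoids and moving sequences to strictly nearer centers.

\subsection{Preliminaries of KS Distance}
If $F_p$ is the distribution function of $p$, then $\KS(p,q)=\sup_t|F_p(t)-F_q(t)|$. For $p,q\in\mathcal D_N$, the function $F_p-F_q$ is $N$-Lipschitz. We identify a sequence with its empirical distribution. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart1990} gives
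\begin{equation}\label{eq:dkw}
P\big(\KS(\mathbf x_i,p_i)\ge s\big)\le 2e^{-2ns^2},\qquad s>0.
\end{equation}

\subsection{Preliminaries of MMD}
A \emph{kernel} is a bounded measurable positive semidefinite function $g$. It has a mean embedding $p\mapsto\int g(\cdot,x)\,dp(x)$ into a Hilbert space, and $\MMD(p,q)$ is the distance between the embeddings. With $\mu=p-q$,
\[
\MMD^2(p,q)=\iint g(x,y)\,d\mu(x)\,d\mu(y).
\]
The kernel is \emph{characteristic} if this is positive for $p\ne q$. It \emph{separates} a configuration if every intra-cluster MMD is smaller than every inter-cluster MMD. This is the hypothesis under which \cite{Wang2019} proves exponential consistency for MMD.

\subsection{Additional Notations}
Let $[m]=\{1,\ldots,m\}$. For $t\in[N]$, let $u_t\in\mathcal D_N$ be uniform on the \emph{cell} $((t-1)/N,t/N)$. We write $\log$ for the binary logarithm and $\log^{(\ell)}$ for its $\ell$-fold iterate. The inverse of $\log^{(\ell)}$ is the tower $\tw_\ell$, given by $\tw_0(s)=s$ and $\tw_{\ell+1}(s)=2^{\tw_\ell(s)}$. Finally, $\log^*N$ is the least $\ell$ with $\tw_\ell(1)\ge N$.

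\section{Clustering with the Best Kernel}\label{sec:kernel}
In this section, we find the largest KS diameter that an MMD can tolerate. It is attained by the kernel
\begin{equation}\label{eq:kernel}
g_N(x,y)=\sum_{j=1}^{W}\Big(\frac1j-\frac1W\Big)\big(1+\cos\pi j(x-y)\big),
\end{equation}
where $W=N\lceil\ln N\rceil^2$.

\begin{theorem}\label{thm:kernel}
Fix $d_H$ and $c>0$, and let
\[
d_L=c\Big(\frac{\pi d_H}{2\ln N}\Big)^2 .
\]
The following hold for all $N\ge N_0(c,d_H)$.
\begin{enumerate}
\item[(a)] If $c<1$, then $g_N$ separates every configuration.
\item[(b)] If $c>1$, then for every kernel there is a configuration with clusters $\{p,p'\}$, $\{q\}$, $\{q'\}$ such that
\[
\MMD^2(q,q')\le\frac{2}{1+c}\,\MMD^2(p,p').
\]
\item[(c)] If $c>2$ and $d_H\le1/3$, then there is a single configuration that no kernel separates.
\end{enumerate}
\end{theorem}
\begin{proof}[Outline of the proof]
Part (a) follows from two Fourier estimates for $F_p-F_q$. For the converse, let $v$ be the least variance of the embedded cells over a family of blocks. Alternating masses at random cells give a close pair with $\MMD^2$ at least about $4d_Lv$. The discrete Hilbert transform gives a far pair with $\MMD^2$ at most about $\pi^2d_H^2v/\ln^2N$. See Appendix~\ref{pf:kernel}.
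\end{proof}

Theorem~\ref{thm:kernel} shows that the MMD guarantee of \cite{Wang2019} can be extended to all configurations below the threshold, and not above it. By part (c), choosing the kernel with full knowledge of the distributions and their labels gains at most a factor of two when $d_H\le 1/3$.

\begin{corollary}
For every characteristic kernel and all $0<d_L<d_H\le1/2$, there are $N$ and a configuration with $M=4$ and $K=3$ on which MMD-based k-medoids with known $K$ has $P_e\to1$ as $n\to\infty$.
\end{corollary}
\begin{proof}
Apply part (b) with $c=2$ and $N$ large. With probability tending to one, the estimated distance of $q,q'$ is smaller than that of $p,p'$. By the farthest-first rule, any two initial centers are at least as far apart as the remaining sequence and its nearest center. Hence the initial two-element cluster is a closest pair, and it is not $\{p,p'\}$. Neither of its members can move to a strictly nearer center, so the partition never changes.
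\end{proof}

\section{Clustering with Euclidean Features}\label{sec:euclid}
In this section, we drop the requirement that the embedding be linear in the distribution. For $\lambda>1$, call a map $f$ from $\mathcal D_N$ to a Hilbert space \emph{$\lambda$-separating} if $\|f(p)-f(q)\|\le1$ for all close pairs and $\|f(p)-f(q)\|\ge\lambda$ for all far pairs. No regularity of $f$ is assumed.

\begin{theorem}\label{thm:euclid}
For each $\lambda>1$ there are positive constants $c_\lambda$, $C_\lambda$ and $N_\lambda$ such that the following hold for $N\ge\max\{N_\lambda,d_H^{-2}\}$.
\begin{enumerate}
\item[(a)] If $d_L\le d_0:=c_\lambda d_H^{3/2}2^{-\log^*N}$, then there is a finite-dimensional $\lambda$-separating map. It is defined on all distributions on $[0,1]$ and is $(1/d_0)$-Lipschitz for $\KS$.
\item[(b)] If $d_L\ge C_\lambda d_H^{3/2}2^{-\log^*N}$, then there is no $\lambda$-separating map.
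\end{enumerate}
\end{theorem}
\begin{proof}[Outline of the proof]
The map in (a) encodes $O(1/d_H)$ approximate quantiles as unit vectors. Each is found by a recursion that takes the logarithm of the domain size and halves the tolerance. The converse reverses this recursion, and then runs it independently in order $1/d_H$ blocks. See Appendix~\ref{pf:euclid}.
\end{proof}

Theorem~\ref{thm:euclid} shows that nonlinear features are much stronger than kernels. They replace the loss $\ln^2N$ by $2^{\log^*N}$, which is at most $32$ for $N\le 2^{65536}$. Nevertheless, the loss is unbounded, and its base $2$ is exact.

\begin{corollary}
In case (a), k-medoids with known $K$, applied to the vectors $f(\mathbf x_i)$, satisfies
\[
P_e\le 2M\exp\big(-n(\lambda-1)^2d_0^2/8\big).
\]
\end{corollary}
\begin{proof}
By \eqref{eq:dkw}, outside an event of this probability we have $\|f(\mathbf x_i)-f(p_i)\|<(\lambda-1)/4$ for all $i$. All intra-cluster distances are then smaller than all inter-cluster distances. The initialization picks one center in each cluster, and every assignment is correct.
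\end{proof}

\section{Clustering of Compressed Sequences}\label{sec:bits}
In this section, the representation is arbitrary and only its length is limited. A \emph{$B$-bit scheme} maps each sequence separately to $B$ bits, using a shared random seed that is independent of the data. A decoder, which is not given $K$, outputs a partition from the $M$ messages and the seed.

Suppose $d_H>(2^\ell-1)d_L$ for an integer $\ell\ge1$, and let $k=2^{\ell-1}$. Choose $\zeta>0$ so that $\delta=d_L+2\zeta$ satisfies
\begin{equation}\label{eq:zeta}
(2k-1)\delta+4\zeta\le d_H .
\end{equation}
Let $m_0$ be the least positive integer with $m:=\tw_\ell(m_0)\ge N/\zeta$. Lemma~\ref{lem:list} attaches short lists $\mathcal X(x)$ and $\mathcal Y(y)$ to $k$-tuples in $[m]$. These lists meet if the tuples interlace, and are disjoint if $x$ lies entirely below $y$. Algorithm~\ref{alg} applies them to quantiles and sends only their hash values.

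\begin{algorithm}[t]
\caption{Clustering from summaries with unknown $K$}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: Sequences $\{\mathbf x_i\}_{i=1}^M$ and a shared uniformly random function $h:[m]\to\{0,1\}^b$.
\State \textbf{Output}: A partition of the sequences.
\State \{Encoding of each sequence $\mathbf x$\}
\State Let $Q(s)=\min\{t\in[m]:F_{\mathbf x}(t/m)\ge s\}$.
\For{$\theta\in\{\zeta,2\zeta,\ldots\}$ with $\theta+(2k-1)\delta\le1$}
\State $y\gets\big(Q(\theta+(2j-2)\delta)\big)_{j=1}^k$
\State $x\gets\big(Q(\theta+(2j-1)\delta)\big)_{j=1}^k$
\State Send $h(\mathcal X(x))$ and $h(\mathcal Y(y))$.
\EndFor
\State \{Decoding\}
\State Join two sequences if, for every $\theta$, the hashed $\mathcal X$-list of each meets the hashed $\mathcal Y$-list of the other.
\State Return the connected components.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bits}
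Fix $d_L$ and $d_H$, and let $\ell\ge1$ be the integer with
\[
2^\ell-1<d_H/d_L\le2^{\ell+1}-1 .
\]
There are constants $c,C>0$ such that the following hold for all large $N$, all $M\ge2$ and all $n$.
\begin{enumerate}
\item[(a)] For each $\eta\in(0,1)$, Algorithm~\ref{alg} with a suitable $b$ has $P_e\le\eta+2Me^{-2n\zeta^2}$ on every configuration, and uses
\[
B\le C\log^{(\ell)}N\cdot\big(\log^{(\ell+1)}N+\log(M/\eta)\big).
\]
\item[(b)] Every $B$-bit scheme with $P_e\le1/3$ on all configurations has
\[
B\ge c\,\log^{(\ell)}N/\log^{(\ell+1)}N .
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Outline of the proof]
The quantiles of close sequences interlace, whereas those of far sequences are in the opposite order for some $\theta$. This gives (a). For (b), we construct $2^\ell-1$ random points that interlace $2^\ell$ others. No short description of the first set distinguishes this case from the one in which the sets are separated. Placing mass on the points produces KS distances in the ratio $2^{\ell+1}-1$. See Appendix~\ref{pf:bits}.
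\end{proof}

For fixed $M$, Theorem~\ref{thm:bits} identifies the optimal length as $(\log^{(\ell)}N)^{1+o(1)}$ at every ratio, including the transition points. Letting $N\to\infty$ gives the following.

\begin{corollary}
For any $0<d_L<d_H\le 1/2$ and any finite $B$ and $n$, no $B$-bit scheme has $P_e\le1/3$ on all close or far pairs of continuous distributions.
\end{corollary}

\section{Conclusion}
This paper determined how far the guarantee $d_L<d_H$ for composite KS clusters extends to kernels, Euclidean features and compressed sequences. In each case the resolution $N$, which plays no role for the KS distance itself, enters the answer. The converses are worst-case statements over $\mathcal D_N$ and do not apply to a fixed smooth family. It remains open to remove the factors $\log^{(\ell+1)}N$ in Theorem~\ref{thm:bits}, to extend its converse to known $K$, and to find the dependence on $\lambda$ in Theorem~\ref{thm:euclid} as $\lambda\downarrow1$.

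\appendix

\subsection{Technical Lemmas}
Let $\mathcal G_m$ be the convex set of nondecreasing real functions on $[m-1]$, with the maximum norm. We set $G(0)=-\infty$ and $G(m)=+\infty$. For $t\in[m]$, the quantity
\[
e_G(t)=\max\{G(t-1),\,-G(t),\,0\}
\]
measures how far $G$ is from changing sign at $t$. It is $1$-Lipschitz in $G$, and it vanishes at the first $t$ with $G(t)\ge0$.

\begin{lemma}\label{lem:fold}
Let $m=2^D$ with $D\ge1$, and let $c>0$. There are a $1$-Lipschitz map $G\mapsto G'$ from $\mathcal G_m$ to $\mathcal G_D$ and sets $S(G,i)\subset[m]$ of size at most three, for $i\in[D]$, such that
\begin{enumerate}
\item[(i)] some $t\in S(G,i)$ has $e_G(t)\le c+e_{G'}(i)$;
\item[(ii)] $S(H,i)=S(G,i)$ whenever $\|H-G\|<c-e_{G'}(i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\in[D-1]$, let
\[
G'(i)=c-\min\{|G(t)|:0<t<m,\ 2^{D-i}\text{ divides }t\}.
\]
This is nondecreasing in $i$ and $1$-Lipschitz in $G$. For $i\in[D]$, put $h=2^{D-i}$ and let $l$ be the unique multiple of $2h$ with $G(l)<0\le G(l+2h)$. Define $S(G,i)=\{l,l+h,l+2h\}\cap[m]$.

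If $i=D$, this set contains the first $t$ with $G(t)\ge0$. If $i<D$, then by monotonicity it contains a minimizer $t$ in the definition of $G'(i)$, and
\[
e_G(t)\le|G(t)|=c-G'(i)\le c+e_{G'}(i).
\]
This proves (i). If $i=1$, then $l=0$ for every $G$. If $i>1$, then $|G|\ge c-G'(i-1)\ge c-e_{G'}(i)$ at all multiples of $2h$. Hence $H$ has the same signs there, which proves (ii).
\end{proof}

\begin{lemma}\label{lem:list}
Let $\ell\ge1$, $k=2^{\ell-1}$ and $m=\tw_\ell(m_0)$. To nondecreasing $k$-tuples $x$ and $y$ in $[m]$ one can attach sets
\[
\mathcal X(x)\subset\{1,\ldots,x_k\},\qquad \mathcal Y(y)\subset\{y_1,\ldots,m\},
\]
of size at most $3^\ell m_0$, that intersect whenever $y_1\le x_1\le y_2\le\cdots\le y_k\le x_k$.
\end{lemma}
\begin{proof}
Fix $r$ with $1/2<r<k/(2k-1)$. We claim that for each $j\ge0$ there are lists $\mathcal L(G)$, for $G\in\mathcal G_{\tw_j(m_0)}$, of size at most $3^jm_0$ and with the following property. Every $A$ has a point $t$ with $e_A(t)\le(2^j-1)r$ that belongs to $\mathcal L(G)$ for all $G$ with $\|G-A\|<r$.

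For $j=0$, take $\mathcal L(G)=[m_0]$. For $j\ge1$, apply Lemma~\ref{lem:fold} with $c=2^{j-1}r$, and let $\mathcal L(G)$ be the union of $S(G,i)$ over $i\in\mathcal L(G')$. Let $i$ be the point given by induction for $A'$, so that $e_{A'}(i)\le c-r$. By (i), some $t\in S(A,i)$ has $e_A(t)\le2c-r=(2^j-1)r$. If $\|G-A\|<r$, then $i\in\mathcal L(G')$, and $S(G,i)=S(A,i)$ by (ii). This proves the claim.

Now take $j=\ell$, and let $\nu_x(t)$ be the number of entries of $x$ that are at most $t$. Define
\begin{align*}
\mathcal X(x)&=\mathcal L(2\nu_x-k+\tfrac12)\cap\{1,\ldots,x_k\},\\
\mathcal Y(y)&=\mathcal L(2\nu_y-k-\tfrac12)\cap\{y_1,\ldots,m\}.
\end{align*}
If the tuples interlace, then $\nu_y-\nu_x$ takes values in $\{0,1\}$. Both arguments of $\mathcal L$ are then within $1/2$ of $A=\nu_x+\nu_y-k$. So both lists $\mathcal L$ contain a common point $t$ with $e_A(t)\le(2k-1)r<k$. If $t<y_1$, then $A(t)=-k$, and if $t>x_k$, then $A(t-1)=k$. Hence $y_1\le t\le x_k$.
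\end{proof}

\begin{lemma}\label{lem:unit}
Let $m=\tw_\ell(1)$ and $\alpha>0$. There is a $(600\cdot2^\ell/\alpha)$-Lipschitz map $w$ from $\mathcal G_m$ to the nonnegative Euclidean unit vectors of $\mathbb R^m$ such that $w(G)$ is supported on $\{t:e_G(t)\le\alpha\}$.
\end{lemma}
\begin{proof}
We construct, for every $\alpha$, a map with Lipschitz constant $\Lambda_\ell/\alpha$. For $\ell=0$ the map is constant and $\Lambda_0=0$. For $\ell\ge1$, put
\[
\eta=\frac1{4\ell^2},\quad c=\frac{(1-\eta)\alpha}2,\quad\alpha'=\frac{(1-2\eta)\alpha}2 .
\]
Apply Lemma~\ref{lem:fold}, and let $w'$ be the map for $\ell-1$ and $\alpha'$.

Suppose $w'_i(G')>0$, so that $e_{G'}(i)\le\alpha'$. Consider the vector with entries $\max\{\alpha-e_G(t),0\}$ on $S(G,i)$ and zero elsewhere. By (i), its norm is at least $\alpha-c-\alpha'\ge\eta\alpha$. Let $v_i(G)$ be its normalization. Let $V(G)$ be the matrix with rows $w'_i(G')v_i(G)$, a row being zero if $w'_i(G')=0$. Define $w(G)$ as the vector of column norms of $V(G)$. It is a unit vector with the required support.

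Let $s=\|G-H\|<c-\alpha'$. If $w'_i(G')$ and $w'_i(H')$ are both positive, then $S(G,i)=S(H,i)$ by (ii), and therefore
\[
\|v_i(G)-v_i(H)\|\le\frac{2\sqrt3\,s}{\eta\alpha}\le\frac{4s}{\eta\alpha}.
\]
So in every case row $i$ of $V(G)-V(H)$ has norm at most
\[
|w'_i(G')-w'_i(H')|+w'_i(G')\,\frac{4s}{\eta\alpha}.
\]
The Frobenius norm of $V(G)-V(H)$ bounds $\|w(G)-w(H)\|$, which is thus at most $\Lambda_{\ell-1}s/\alpha'+4s/(\eta\alpha)$. Subdividing a segment in $\mathcal G_m$ removes the restriction on $s$. We may therefore take
\[
\Lambda_\ell=2\Big(1-\frac1{2\ell^2}\Big)^{-1}\Lambda_{\ell-1}+16\ell^2 .
\]
Since $\prod_j(1-1/(2j^2))\ge1-\pi^2/12>1/6$ and $\sum_j16j^22^{-j}=96$, we get $\Lambda_\ell\le600\cdot2^\ell$.
\end{proof}

The last lemma underlies the converses of Theorems~\ref{thm:euclid} and \ref{thm:bits}. A \emph{pair of order $j$} consists of nondecreasing integer tuples $x$ and $y$ of lengths $2^j-1$ and $2^j$. It is \emph{interlaced} if $y_1\le x_1\le y_2\le\cdots\le y_{2^j}$. For any two tuples, $y<x$ means that every entry of $y$ is smaller than every entry of $x$.

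A function $a(x,y)\in[0,1]$ has \emph{variation at most $\Gamma$} if the following holds. For every random $X$ on a finite probability space and every filtration $\mathcal F_0\subset\cdots\subset\mathcal F_R$, the functions $A_r(y)=\E[a(X,y)\mid\mathcal F_r]$ satisfy
\begin{equation}\label{eq:var}
\sum_{r=1}^R\E\|A_r-A_{r-1}\|_\infty^2\le\Gamma .
\end{equation}
This property is preserved when fixed maps are applied to $x$ and to $y$. By Jensen's inequality, it is also preserved under averaging.

\begin{lemma}\label{lem:hard}
Let $\ell\ge1$, $\Gamma\ge1$ and $1/\epsilon\ge2$ be integers. Put $R_0=4\Gamma\epsilon^{-4}$, and let $m\ge\tw_\ell(5R_0\log R_0)$. There is a random interlaced pair $(X,Y)$ of order $\ell$ in $[m]$ such that
\[
\E\,a(X,Y)\le\max_{y<x}a(x,y)+4\epsilon
\]
for every function $a$ of variation at most $\Gamma$ on the pairs of order $\ell$ in $[m]$.
\end{lemma}
\begin{proof}
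\emph{Parameters.} Let $\epsilon_j=2^{-j}\epsilon$, $R_j=4\Gamma\epsilon_j^{-4}$, $m_0=R_0$ and $m_{j+1}=(2R_{j+1})^{m_j}$. Then $64\le R_j\le m_j$, so $\log m_{j+1}=m_j\log(32R_j)\le2m_j\log m_j$. The numbers $\psi_j=5m_j\log m_j$ satisfy $\log\psi_{j+1}\le2\log m_{j+1}\le\psi_j$. Hence $m_\ell\le\tw_\ell(\psi_0)\le m$.

\emph{Construction.} Identify $[m_{j+1}]$, in lexicographic order, with the words $z$ of length $m_j$ over the alphabet $[2R_{j+1}]$. Let $z_i^-$ and $z_i^+$ be the smallest and largest words that share their first $i$ letters with $z$. Then
\[
z_1^-\le z_2^-\le\cdots\le z\le\cdots\le z_2^+\le z_1^+ .
\]
For a pair of order $j$ in $[m_j]$, put $k=2^j$ and define
\begin{align*}
T_zx&=(z^-_{x_1},\ldots,z^-_{x_{k-1}},z,z^+_{x_{k-1}},\ldots,z^+_{x_1}),\\
U_zy&=(z^-_{y_1},\ldots,z^-_{y_k},z^+_{y_k},\ldots,z^+_{y_1}).
\end{align*}
This is a pair of order $j+1$ in $[m_{j+1}]$, and it is interlaced if $(x,y)$ is. Start at order $0$ with $x$ empty and $y$ uniform in $[m_0]$. Apply this step $\ell$ times, with independent uniform words, to obtain $(X,Y)$.

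\emph{The induction.} Let $a_\ell=a$ and $a_j(x,y)=\E_z\,a_{j+1}(T_zx,U_zy)$. Each $a_j$ has variation at most $\Gamma$. Let $\rho_\ell=\max_{y<x}a(x,y)$ and $\rho_j=\rho_{j+1}+2\epsilon_j$. We show by downward induction that
\begin{equation}\label{eq:chain}
\frac1R\sum_{r=1}^Ra_j(x,y^r)\le\rho_j
\end{equation}
whenever $R\ge R_j$ and $y^1<\cdots<y^R<x$ at order $j$. For $j=0$ and $y^r=(r)$, this gives $\E\,a(X,Y)\le\rho_0\le\rho_\ell+4\epsilon$, as required.

The case $j=\ell$ is immediate. Assume \eqref{eq:chain} for $j+1$, and fix such a chain at order $j$. Let $z$ be uniform and let $i_r$ be the least entry of $y^r$. For $r\in[R]$, let $\mathcal F_{r-1}$ be generated by the letters of $z$ before position $i_r$, and let $\mathcal F_R$ be generated by $z$. Put
\[
A_r=\E[a_{j+1}(T_zx,\cdot)\mid\mathcal F_r],\qquad\delta_r=\E\|A_r-A_{r-1}\|_\infty .
\]
By \eqref{eq:var} and the Cauchy--Schwarz inequality,
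\begin{equation}\label{eq:delta}
\frac1R\sum_r\delta_r\le\sqrt{\Gamma/R_j}=\epsilon_j^2/2 .
\end{equation}
Since $U_zy^r$ is $\mathcal F_r$-measurable, $a_j(x,y^r)=\E A_r(U_zy^r)$.

Call the largest $2\epsilon_jR_{j+1}$ letters \emph{high} and the others \emph{low}. There are at least $R_{j+1}$ low letters. Let $\Omega_r$ be the event that the letter at position $i_r$ is high. It belongs to $\mathcal F_r$, is independent of $\mathcal F_{r-1}$, and has probability $\epsilon_j$. Therefore $A_r^*=\E[A_r\mid\mathcal F_{r-1},\Omega_r]$ satisfies $\E\|A^*_r-A_{r-1}\|_\infty\le\delta_r/\epsilon_j$, and
\begin{equation}\label{eq:swap}
a_j(x,y^r)\le\E A_r^*(U_zy^r)+2\delta_r/\epsilon_j .
\end{equation}

Let $z'$ agree with $z$ before position $i_r$, have an independent uniform high letter there, and have independent uniform letters afterwards. Then
\[
\E A_r^*(U_zy^r)=\E\,a_{j+1}(T_{z'}x,U_zy^r).
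\]
Every entry of $U_zy^r$ shares its first $i_r$ letters with $z$. Since $y^r<x$, every entry of $T_{z'}x$ shares its first $i_r$ letters with $z'$. Condition on $z'$ and on all letters of $z$ except the one at position $i_r$. As that letter runs through the low letters, the tuples $U_zy^r$ form an increasing chain below $T_{z'}x$. The letter is high with probability $\epsilon_j$, so the induction hypothesis gives $\E A_r^*(U_zy^r)\le\rho_{j+1}+\epsilon_j$. Averaging \eqref{eq:swap} over $r$ and using \eqref{eq:delta} proves \eqref{eq:chain}.
\end{proof}

\subsection{Proof of Main Results}

\subsubsection{Proof of Theorem~\ref{thm:kernel}}\label{pf:kernel}
All $o(1)$ terms refer to $N\to\infty$ and are uniform over kernels and distributions.

\emph{Part (a).} Let $p,q\in\mathcal D_N$, $\mu=p-q$ and $\hat\mu_j=\int e^{-i\pi jx}d\mu(x)$. For the kernel \eqref{eq:kernel},
\[
\MMD^2(p,q)=\sum_{j\le W}\omega_j|\hat\mu_j|^2,\qquad\omega_j=\frac1j-\frac1W .
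\]
Extend $\Psi=F_p-F_q$ by zero to $[0,2]$, and then periodically. It is Lipschitz, and its Fourier coefficients for $j\neq0$ are $\hat\mu_j/(2\pi ij)$. By Parseval's identity,
\begin{align*}
J(h)&:=\int_0^2|\Psi(x+h)-\Psi(x)|^2dx\\
&=\frac4{\pi^2}\sum_{j\ge1}\frac{|\hat\mu_j|^2}{j^2}\sin^2\frac{\pi jh}2 .
\end{align*}
From $\int_0^\infty h^{-2}\sin^2(sh)\,dh=\pi s/2$ and $\sin^2(sh)\le s^2h^2$, we get
\[
\int_{1/W}^\infty\sin^2\Big(\frac{\pi jh}2\Big)\frac{dh}{h^2}\ge\frac{\pi^2j^2}4\,\omega_j ,\qquad j\le W.
\]
If $p,q$ are close, then $|\Psi|\le d_L$. Also, $\Psi$ has total variation at most $2$ over a period. Hence $J(h)\le4d_L\min\{h,1\}$, and
\begin{align}
\MMD^2(p,q)&\le\int_{1/W}^\infty J(h)\frac{dh}{h^2}\le4d_L(\ln W+1)\notag\\
&=(c+o(1))\,\pi^2d_H^2/\ln N.\label{eq:close}
\end{align}

Now let $p,q$ be far. Expand $\Psi(t)=\Psi(t)-\int_1^2\Psi$ in the absolutely convergent Fourier series. Since $|\int_1^2e^{i\pi jx}dx|\le1/|j|$,
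\[
\pi d_H\le\sum_{j\ge1}\frac{|\hat\mu_j|}j\Big(1+\frac1j\Big).
\]
Put $W'=N\lceil\ln N\rceil$. Parseval's identity and the density bound give $\sum_{j\ge1}|\hat\mu_j|^2\le2N$. So the terms with $j>W'$ contribute at most $2\sqrt{2N/W'}=o(1)$. For $j\le W'$ we have $\omega_j\ge(1-o(1))/j$. By the Cauchy--Schwarz inequality, these terms contribute at most $(1+o(1))\MMD(p,q)\sqrt{\ln N}$. Thus $\MMD^2(p,q)\ge(1-o(1))\pi^2d_H^2/\ln N$, which exceeds \eqref{eq:close} when $c<1$.

\emph{Part (b).} Let $k=\lceil1/d_L\rceil$, and form $2k+2$ disjoint blocks of $m=\lfloor N/(2k+2)\rfloor$ consecutive cells. Let $\phi_t$ be the mean embedding of $u_t$. The variance of a block is $\E\|\phi_t-\E\phi_t\|^2$, with $t$ uniform in the block. Let $I$ be a block of least variance $v$.

Redefine $W=\lfloor m/\ln N\rfloor$ and $\omega_j=1/j-1/W$. Then $Z=\sum_{j\le W}\omega_j=(1+o(1))\ln N$. Call $t$ \emph{interior} if $t-W$ and $t+W$ lie in its block. For such $t$, define
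\[
q_t^\pm=(1-d_H)u_t+\frac{d_H}Z\sum_{j\le W}\omega_ju_{t\pm j}.
\]
Then $\KS(q_t^-,q_t^+)=d_H$. Let $\xi_t$ be $\phi_t$ minus its block mean for $t\in I$, and zero for all other integers $t$. The map that sends $(\xi_t)$ to $\big(\sum_j\omega_j(\xi_{t-j}-\xi_{t+j})\big)$ has a Fourier multiplier of modulus
\[
2\Big|\sum_{j\le W}\Big(1-\frac jW\Big)\frac{\sin j\theta}j\Big|\le\pi ,
\]
because the sum is a Fej\'er mean of the function $(\pi-\theta)/2$ on $(0,2\pi)$. By Parseval's identity, the image has squared norm at most $\pi^2mv$. Hence one of the $m-2W$ interior points of $I$ satisfies
\begin{equation}\label{eq:far}
\MMD^2(q_t^-,q_t^+)\le\frac{\pi^2d_H^2\,mv}{Z^2(m-2W)}=\frac{4+o(1)}c\,d_Lv .
\end{equation}

There are $k+1$ blocks on one side of $I$. Choose independent uniform cells $t_0<\cdots<t_k$, one in each. Let $p$ and $p'$ be the positive and negative parts of
\[
\frac1k\Big(u_{t_0}+2\sum_{j=1}^{k-1}(-1)^ju_{t_j}+(-1)^ku_{t_k}\Big).
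\]
The coefficients have absolute sum $2$, and their partial sums alternate between $\pm1/k$ before ending at zero. So $p$ and $p'$ are close probability distributions. Both are at KS distance $1$ from $q_t^\pm$. By independence,
\[
\E\,\MMD^2(p,p')\ge\frac{4k-2}{k^2}\,v=(4-o(1))d_Lv .
\]
Fix a choice that attains at least this value. Comparison with \eqref{eq:far} proves (b), since $1/c<2/(1+c)$.

\emph{Part (c).} Use only the first $k$ blocks. One cluster consists of all mixtures $\frac1k\sum_ju_{t_j}$ with one cell from each block. Its diameter is at most $1/k$. Each $q_t^\pm$ with $t$ interior forms a cluster by itself.

For $t<s$, evaluation at $t/N$ shows that $q_t^\pm$ and $q_s^\pm$ are at distance at least $1-2d_H\ge d_H$, for any choice of signs. Also, $q_t^\pm$ gives mass $1$ to a block to which the first cluster gives mass $1/k$. So their distance is at least $(1-1/k)/2\ge d_H$. This is therefore a configuration, and it does not depend on the kernel.

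Given a kernel, let $v$ be the least variance of these $k$ blocks. Two independent uniform members of the first cluster have expected $\MMD^2$ at least $2v/k=(2-o(1))d_Lv$. For $c>2$, this is at least the bound in \eqref{eq:far}. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:euclid}}\label{pf:euclid}
\emph{Part (a).} Let $\ell=\log^*N+2$, so that $m=\tw_\ell(1)\ge4N^{3/2}\ge4N/d_H$. Let $\alpha=d_H/5$, and take $w$ from Lemma~\ref{lem:unit}. For each multiple $\theta$ of $\alpha$ in $[0,1]$, put $G_p^\theta(t)=F_p(t/m)-\theta$. Define
\[
f(p)=\lambda\,\big(w(G_p^\theta)\big)_\theta .
\]
There are at most $2/\alpha$ values of $\theta$. So $f$ has Lipschitz constant at most $600\sqrt2\,\lambda2^\ell\alpha^{-3/2}$, which equals $1/d_0$ for a suitable $c_\lambda$. In particular, close pairs are mapped within distance $1$.

Let $p,q\in\mathcal D_N$ be far. After exchanging them if necessary, some $t\in[m-1]$ has
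\[
F_p(t/m)-F_q(t/m)\ge d_H-N/m>3\alpha .
\]
Hence some $\theta$ has $G_p^\theta(t)>\alpha$ and $G_q^\theta(t)<-\alpha$. Then $w(G_p^\theta)$ is supported on $[t]$ and $w(G_q^\theta)$ on its complement. This gives $\|f(p)-f(q)\|\ge\sqrt2\lambda$.

\emph{Part (b).} Let $f$ be $\lambda$-separating. The Gaussian kernel is positive semidefinite on a Hilbert space, so there are unit vectors $\Phi(p)$ with
\[
\langle\Phi(p),\Phi(q)\rangle=\exp\big(-\|f(p)-f(q)\|^2\big).
\]
This is at least $e^{-1}$ for close pairs and at most $\beta=e^{-\lambda^2}$ for far pairs. Fix an integer $s\ge2$ such that $\epsilon=1/s$ satisfies $\beta+8\epsilon<e^{-1}$.

Let $k=\lfloor1/(2d_H)\rfloor$, and form $k$ disjoint blocks of $\lfloor N/k\rfloor\ge\sqrt N$ consecutive cells. For a constant $C'$ depending only on $\lambda$, Lemma~\ref{lem:hard} applies in each block with $\Gamma=1$ and $\ell=\log^*N-C'$. Choose $N_\lambda$ so that $\ell\ge1$. We consider distributions that give mass $1/k$ to each block. The KS distance between two of them is $1/k$ times the largest KS distance between their conditional laws on a block. For a tuple $y$, let $\bar y$ be the average of the distributions $u_{y_i}$ in the block at hand.

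\emph{Step 1: One block.} Fix the conditional laws on all blocks but one. Let $\Phi_y$ be the value of $\Phi$ when the remaining law is $\bar y$. Define
\[
a(x,y)=\big\langle\E[\Phi_Y\mid X=x],\Phi_y\big\rangle,
\]
where the conditional expectation is taken to be zero if $P(X=x)=0$. Increments of a martingale in a Hilbert space are orthogonal, so $a$ has variation at most $1$.

Suppose $y<x$ and $(x,Y)$ is interlaced. Then all entries of $Y$ except possibly the first exceed all entries of $y$. So $\KS(\bar y,\bar Y)\ge1/2$, and the two full distributions are far. Hence $a(x,y)\le\beta$. If $Y$ and $Y'$ are conditionally independent copies given $X$, Lemma~\ref{lem:hard} yields
\begin{equation}\label{eq:one}
\E\langle\Phi_Y,\Phi_{Y'}\rangle\le\beta+4\epsilon .
\end{equation}
On the other hand, $\KS(\bar Y,\bar Y')\le2^{-\ell}$, since both tuples interlace $X$.

\emph{Step 2: A torus of distributions.} Let $h=\max\{1,\lfloor\epsilon^3\sqrt k\rfloor\}$ and $Q=s^2h$. Independently for each block $j$, draw $X$ and then $s$ conditionally independent copies $Y^1,\ldots,Y^s$. Define a closed path $\gamma_j$ on $\mathbb Z_Q$ by dividing $\mathbb Z_Q$ into $s$ arcs of $sh$ points. On arc $r$, the path rests at $\bar Y^r$ for $(s-1)h$ points. It then moves linearly to $\bar Y^{r+1}$ in $h$ equal steps, with indices modulo $s$. Each step has KS length at most $2^{-\ell}/h$, and the whole path has diameter at most $2^{-\ell}$.

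For $\xi\in\mathbb Z_Q^k$, let $p_\xi$ have conditional law $\gamma_j(\xi_j)$ on block $j$, and put $V(\xi)=\Phi(p_\xi)$. Let $\xi$ be uniform, and obtain $\xi^{(j)}$ by resampling coordinate $j$. With probability $(1-\epsilon)^3\ge1-3\epsilon$, the two values of this coordinate are resting points of different arcs. By \eqref{eq:one},
\begin{equation}\label{eq:resample}
\E\langle V(\xi),V(\xi^{(j)})\rangle\le\beta+7\epsilon .
\end{equation}
In particular, some pair $p_\xi,p_{\xi^{(j)}}$ is not close, so $d_L<2^{-\ell}/k$. If $\epsilon^3\sqrt k<1$, this already implies
\begin{equation}\label{eq:goal}
d_L<2\epsilon^{-3}k^{-3/2}2^{-\ell}.
\end{equation}

\emph{Step 3: Moving all blocks at once.} Assume $\epsilon^3\sqrt k\ge1$, so that $Q\le\epsilon\sqrt k$. For $\chi\in\mathbb Z_Q^k$, let $b_\chi$ be the expected squared norm of the Fourier coefficient of $V$ at $\chi$. Let $|\chi|$ be the number of nonzero coordinates of $\chi$. Then $\sum_\chi b_\chi=1$, and the left side of \eqref{eq:resample} is $\sum_{\chi:\chi_j=0}b_\chi$. Averaging over $j$ gives
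\[
\sum_\chi b_\chi\big(1-|\chi|/k\big)\le\beta+7\epsilon .
\]
Let $\tau$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then
\begin{align*}
\E\langle V(\xi),V(\xi+\tau)\rangle&=\sum_\chi b_\chi\prod_j\cos^2(\pi\chi_j/Q)\\
&\le\sum_\chi b_\chi e^{-\pi^2|\chi|/Q^2}\\
&\le\sum_\chi b_\chi\Big(1-\frac{|\chi|}k\Big)+e^{-\pi^2k/Q^2},
\end{align*}
where the last step uses convexity of the exponential on $[0,k]$. Since $e^{-\pi^2/\epsilon^2}\le\epsilon$, this is at most $\beta+8\epsilon<e^{-1}$. So some pair $p_\xi,p_{\xi+\tau}$ is not close. Its distance is at most $2^{-\ell}/(kh)$, and $h\ge\epsilon^3\sqrt k/2$. Hence \eqref{eq:goal} holds in this case too.

Substituting $k\ge1/(4d_H)$ and $\ell=\log^*N-C'$ in \eqref{eq:goal} proves (b). \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:bits}}\label{pf:bits}
\emph{Part (a).} Each sequence lists at most $L=2\cdot3^\ell m_0/\zeta$ points. Take $b=\lceil\log(M^2L^2/\eta)\rceil$. With probability at least $1-\eta$, distinct listed points have distinct hash values. The message has $O(Lb)$ bits, and $m_0=O(\log^{(\ell)}N)$, which gives the bound on $B$. By \eqref{eq:dkw}, we have $\KS(\mathbf x_i,p_i)\le\zeta$ for all $i$, except with probability $2Me^{-2n\zeta^2}$. Assume both events.

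Consider two sequences with empirical distribution functions $F,\tilde F$ and quantile functions $Q,\tilde Q$ as in Algorithm~\ref{alg}. If they belong to one cluster, then $|F-\tilde F|\le\delta$. So $\tilde Q(s)\le Q(s+\delta)$ and $Q(s)\le\tilde Q(s+\delta)$. For every $\theta$, the tuple $y$ of either sequence and the tuple $x$ of the other therefore satisfy $y_1\le x_1\le\cdots\le y_k\le x_k$. By Lemma~\ref{lem:list}, the two sequences are joined.

If they belong to different clusters, then, after exchanging them if necessary, some $t$ has
\[
F(t/m)-\tilde F(t/m)\ge d_H-N/m-2\zeta\ge(2k-1)\delta+\zeta,
\]
by \eqref{eq:zeta}. Let $\theta$ be the least multiple of $\zeta$ that exceeds $\tilde F(t/m)$. Then $\theta+(2k-1)\delta\le F(t/m)\le 1$, and
\[
Q\big(\theta+(2k-1)\delta\big)\le t<\tilde Q(\theta).
\]
So the $\mathcal X$-list of the first sequence and the $\mathcal Y$-list of the second are disjoint, and the sequences are not joined.

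\emph{Part (b).} Now let $k=2^\ell$ and $\delta=d_H/(2k-1)$. Then $\delta\le d_L$ and $2k\delta\le1$. For a pair $(x,y)$ of order $\ell$ in $[N-2]$, define
\begin{align*}
p_x&=\delta u_1+2\delta\sum_{i=1}^{k-1}u_{x_i+1}+\big(1-(2k-1)\delta\big)u_N,\\
q_y&=2\delta\sum_{i=1}^{k}u_{y_i+1}+(1-2k\delta)u_N .
\end{align*}
If the pair is interlaced, then $F_{p_x}-F_{q_y}$ equals $\pm\delta$ at all inner cell boundaries, so $p_x$ and $q_y$ are close. If $y<x$, the difference equals $\delta-2k\delta=-d_H$ at $(y_k+1)/N$, so they are far.

Generate the first sequence from $p_x$ and all others from $q_y$. Let $a(x,y)$ be the probability that the decoder puts the first two sequences together. By assumption, $a\ge2/3$ on interlaced pairs and $a\le1/3$ when $y<x$.

We may assume $B\ge1$, and we claim that $a$ has variation at most $B$. By averaging, it is enough to prove this for a fixed seed. Given a random $X$ and a filtration, let $Z$ be the first message, generated from $p_X$. Let $\pi_r$ be its conditional law given $\mathcal F_r$. For each $y$, the value $A_r(y)$ is the expectation under $\pi_r$ of a fixed function with values in $[0,1]$. So $\|A_r-A_{r-1}\|_\infty$ is at most the total variation distance between $\pi_r$ and $\pi_{r-1}$. Pinsker's inequality, with entropy $H$ in nats, gives
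\[
\E\|A_r-A_{r-1}\|_\infty^2\le\tfrac12\big(H(Z\mid\mathcal F_{r-1})-H(Z\mid\mathcal F_r)\big).
\]
The sum over $r$ is at most $\frac12B\ln2\le B$, which proves the claim.

Take $\Gamma=B$ and $\epsilon=1/13$, so that $R_0=4\cdot13^4B$. If Lemma~\ref{lem:hard} applied with $m=N-2$, it would give $2/3\le1/3+4/13$, which is false. Therefore
\[
\log^{(\ell)}(N-2)<5R_0\log R_0 ,
\]
and hence $B\ge c\log^{(\ell)}N/\log^{(\ell+1)}N$ for all large $N$. \hfill$\square$

\end{document}
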